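\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tM}{\tilde M}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf An exact condition for distribution generalization\\ under hidden confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

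\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a response $Y$ from covariates $X$ when the test distributions arise from interventions in a structural causal model with hidden confounding. Distribution generalization means that the training distribution determines a predictor with minimal worst-case risk. For the squared loss and well-behaved interventions, Christiansen et al.\ showed that it suffices to identify the causal function on the training and test supports. We give a weaker condition that, in the nonparametric model, is necessary and sufficient: every identity between a function of $X$ and a function of the noise in $X$ that holds in training must survive the interventions. If one identity is broken, every predictor has unbounded excess worst-case risk. The condition is sufficient for all coercive convex losses. Among those of at most exponential growth, it is necessary precisely for the ones that are not Lipschitz. We also characterize generalization to single interventions that depend continuously on the hidden variables, and show that deciding it for general finite sets is coNP-hard. For causal functions with bounded derivatives, we determine the exact worst-case cost of extrapolation.
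\end{abstract}

\section{Introduction}

A prediction method is fitted to data from one distribution and is then often applied to data from another. Some link between the two has to be assumed. A common approach fixes a family of test distributions and minimizes the largest risk over it. Causal models supply natural families, namely the distributions obtained by intervening on the covariates \cite{rojas,anchor}. They also create a difficulty that does not arise for a ball around the training distribution. When some variables are hidden, many causal models explain the same data, and these models may disagree about the test distributions.

Christiansen, Pfister, Jakobsen, Gnecco and Peters \cite{C} speak of distribution generalization if a single predictor is minimax, up to an arbitrarily small error, in all of these models. Their central result \cite[Propositions 4.3, 4.4 and 4.8]{C} is a sufficient condition. For the squared loss and well-behaved interventions, generalization holds if the causal function is identifiable on the training support and either extrapolates uniquely or is never evaluated elsewhere. They observe that identifiability is not necessary, and they prove impossibility in three particular settings. They leave open what happens for other convex losses, and whether their bounds for approximate generalization are sharp.

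In this work, we locate the boundary between possibility and impossibility. Let $V$ be the residual of $X$ after regression on the exogenous variables. We call an identity $w(X)=\bar w(V)$ that holds in training a \emph{tie}. Ties are the reason why the data cannot separate the effect of $X$ from confounding. Our main result states that, in the nonparametric model, generalization to well-behaved interventions is possible if and only if they preserve all ties.

Necessity is the harder direction. A broken tie makes the worst-case risk non-identifiable and allows it to be arbitrarily large. But the optimal risk may be just as large, and the minimizer may still be identifiable. We show that this does happen for linear function classes and for every Lipschitz loss.

\subsection{Further related work}

That ties obstruct the identification of the causal function is due to Newey, Powell and Vella \cite{npv}. Their absence is known as measurable separability \cite{fhmv}, and for discrete variables they describe the common part of G\'acs and K\"orner \cite{gk}. Group arguments for identification with discrete instruments appear in \cite{df}. Independence of the instruments and control functions are used for generalization and extrapolation in \cite{hsicx,rep4ex}.

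The closest work is that of Gnecco et al.\ \cite{bcf}. For a linear first stage and the squared loss, they construct an invariant predictor that is minimax under sufficiently strong interventions on the exogenous variables, and they characterize when this predictor is identifiable. Holovchak et al.\ \cite{invdiv} obtain invariant mean and quantile predictors for nonlinear first stages. Neither paper requires an identifiable causal function. Our characterization concerns all predictors and every well-behaved set, including bounded sets, for which minimax solutions need not be invariant. For linear models and additive shifts, Kostin et al.\ \cite{kostin} study the best achievable risk when the worst-case risk is only partially identified. K\"uhne et al.\ \cite{games} give sufficient conditions for worst-case optimality of the stable blanket under losses that elicit the mean.

Pfister and B\"uhlmann \cite{pb} show that the midpoint of the extrapolation bounds is pointwise optimal for out-of-support regression. We use the same midpoint, formed from the extensions of McShane \cite{mcshane}, in the presence of confounding. Gu et al.\ \cite{gu} prove NP-hardness of a different problem, the existence of an invariant predictor across two observed environments.

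\subsection{Contribution and structure}

After fixing the framework in Section~\ref{sec:framework}, we make three contributions. (1) We give a necessary and sufficient condition for generalization to well-behaved interventions, and determine the losses for which it is exact (Section~\ref{sec:main}). (2) We show in which sense the restriction to well-behaved interventions is needed (Section~\ref{sec:beyond}). (3) We give sharp bounds for approximate generalization (Section~\ref{sec:approx}). Table~\ref{tab} compares (1) and (3) with \cite{C}. Appendix~\ref{app} contains the proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
function class & interventions & Christiansen et al.\ \cite{C} & this work\\
\midrule
arbitrary & well-behaved & $0$ if $f$ is identified & $0$ if ties are preserved\\
flexible & well-behaved & $>0$ in special cases & $\infty$ if a tie is broken\\
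$\|\nabla f\|\le K$ & all preserving & $\le 12\rho^2+32\rho\sigma$ & $\le(\sigma+\rho)^2-(\sigma-\rho)_+^2$\\
$\|\nabla f\|\le K$ & one removing & $\le 4\rho^2+4\rho\sigma$ & $\le\rho^2+2\rho\sigma$\\
$\|\nabla f\|\le K$ & all removing & $\le 4\rho^2$ & $\le\rho^2$\\
\bottomrule
\end{tabular}
\caption{The generalization gap \eqref{eq:gap} under the squared loss. The second row assumes unrestricted confounding, and `preserving' and `removing' refer to confounding. The last three bounds of this work are sharp; $\rho$ and $\sigma$ are defined in Section~\ref{sec:approx}.}
\label{tab}
\end{table}

\section{Framework}\label{sec:framework}

We use the framework of \cite{C} with a general loss. Throughout, a \emph{loss} is a convex function $\ell:\R\to[0,\infty)$ with $\ell(z)\to\infty$ as $|z|\to\infty$. All functions are Borel measurable.

\subsection{Model}

A model $M=(f,g,h_1,h_2,Q)$ for a response $Y\in\R$, covariates $X\in\R^d$, exogenous variables $A$ and hidden variables $H\in\R^q$, $q\ge1$, consists of the assignments
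\[
A:=\varepsilon_A,\qquad H:=\varepsilon_H,\qquad X:=g(A)+V,\qquad Y:=f(X)+U.
\]
Here $V=h_2(H,\varepsilon_X)$ and $U=h_1(H,\varepsilon_Y)$, and the four noise vectors are independent with joint law $Q$. We call $f$ the \emph{causal function}. The triple $(h_1,h_2,Q)$ is \emph{admissible} if $U$ and $V$ have mean zero and $\E[\ell(U)]<\infty$.

The model class is $\MM=\FF\times\mathcal G\times\mathcal S$, where $\FF$ and $\mathcal G$ are function classes and $\mathcal S$ is a set of admissible triples. Unless $\ell$ is the squared loss, we assume that $\FF$ is closed under adding constants. The \emph{confounding is unrestricted} if $\mathcal S$ contains all admissible triples.\footnote{In \cite{C}, $\mathcal S$ is a product of three classes and second moments are finite. The proof of Theorem~\ref{thm:main} constructs only triples with uniform $\varepsilon_H,\varepsilon_X,\varepsilon_Y$, and it changes $f$ and $U$ by bounded amounts. For the squared loss, it therefore also covers the product class formed by all centered square-integrable functions of uniform noise.} We fix a true model $M\in\MM$ and write $[M]$ for the set of \emph{equivalent} models, that is, the models in $\MM$ that induce the same law of $(X,Y,A)$.

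\subsection{Interventions}

An intervention $i$ on $X$ replaces its assignment by
\[
X:=\psi^i(g,h_2,A,H,\varepsilon_X,I^i),
\]
where $I^i$ is independent noise whose law does not depend on the model. The intervened model is $M(i)$. In it, $U$ and $V$ still denote $h_1(H,\varepsilon_Y)$ and $h_2(H,\varepsilon_X)$, so their joint law is unchanged.

As in \cite{C}, the intervention is \emph{confounding-preserving} if it has the form $X:=\varphi^i(A,g(A),V,I^i)$. It is \emph{confounding-removing} if it makes $X$ and $H$ independent in every model. A non-empty set $\II$ of interventions is \emph{well-behaved} if all of its elements are confounding-preserving or at least one is confounding-removing.

Interventions $A:=\psi^i(\varepsilon_A,I^i)$ are covered as well, provided that all equivalent models agree with the true function $g^0$ on the support of the intervened $A$ \cite[Assumption 3]{C}. In each such model, they induce the same law of $(X,Y,V)$ as the confounding-preserving intervention $X:=g^0(\psi^i(A,I^i))+V$. We therefore do not treat them separately.

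\subsection{Distribution generalization}

The worst-case risk of a predictor $u$ and its optimal value are
\[
R_M(u)=\sup_{i\in\II}\E_{M(i)}[\ell(Y-u(X))],\qquad R_M^*=\inf_{u\in\FF}R_M(u).
\]
Since $R_M(f)=\E_M[\ell(U)]$, the optimal value is finite. We define the \emph{generalization gap}
\begin{equation}\label{eq:gap}
\Delta=\inf_{u\in\FF}\ \sup_{\tM\in[M]}\big\{R_{\tM}(u)-R^*_{\tM}\big\}\in[0,\infty].
\end{equation}
\emph{Generalization to $\II$} holds if $\Delta=0$. For the squared loss, this is Definition 2.1 of \cite{C}. The positive results of that paper rest on the following assumption.

\begin{ass}[Identifiability on the support]\label{ass:id}
The causal function of every $\tM\in[M]$ equals $f$ on $\supp(X)$.
\end{ass}

\section{Characterizing distribution generalization}\label{sec:main}

We first describe how equivalent models can differ, and then determine which of these differences matter for prediction. Assumption~\ref{ass:id} is not imposed in this section.

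\subsection{Ties and equivalent models}

\begin{defi}[Ties]
A \emph{tie} is a pair of functions $w,\bar w:\R^d\to\R$ such that $w(X)=\bar w(V)$ almost surely under $M$. The set $\II$ \emph{preserves} the tie if this identity holds almost surely under $\tM(i)$ for all $i\in\II$ and $\tM\in[M]$. Otherwise, it \emph{breaks} the tie.
\end{defi}

Since $V=X-\E[X\mid A]$, the ties depend only on the training distribution of $(X,A)$. The first part of the next lemma is the control function argument of \cite{npv}.

\begin{lemma}[Equivalent models differ by ties]\label{lem}
Let $\tM\in[M]$ have causal function $\tilde f$, and put $w=\tilde f-f$. There is a tie $(w,\bar w)$ with $\E[\bar w(V)]=0$ and the following properties.
\begin{enumerate}
\item[(a)] The law of $(A,V,U)$ under $\tM$ is that of $(A,V,U-\bar w(V))$ under $M$.
\item[(b)] If $i$ is confounding-preserving, the law of $(X,V,Y)$ under $\tM(i)$ is that of $(X,V,Y+w(X)-\bar w(V))$ under $M(i)$.
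\end{enumerate}
\end{lemma}

We call $(w,\bar w)$ the tie of $\tM$. By (b), whether a confounding-preserving intervention preserves a tie can be checked in any one equivalent model.

\subsection{Generalization to well-behaved interventions}

Sufficiency requires no further condition on the loss or the model class.

\begin{prop}[Sufficient condition for all losses]\label{prop:suff}
If $\II$ is well-behaved and preserves the tie of every $\tM\in[M]$, then $\Delta=0$. If, moreover, $\II$ contains a confounding-removing intervention, then $f+c^*$ is a minimax solution in every equivalent model, where $c^*$ minimizes $c\mapsto\E_M[\ell(U-c)]$.
\end{prop}

This contains Propositions 4.3, 4.4 and 4.8 of \cite{C}. Indeed, under Assumption~\ref{ass:id}, the tie of $\tM$ has $\bar w=0$ and $w=0$ on $\supp(X)$. It is preserved if the interventions stay inside $\supp(X)$, or if unique extrapolation forces $w\equiv0$. (As in the proofs of \cite{C}, conditions on the test support refer to all equivalent models.)

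For the converse, the function class has to be nonparametric in the following sense.

\begin{ass}[Flexible function class]\label{ass:flex}
The class $\FF$ is a vector space containing the constants. There is a function $s:\R\to[0,1]$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, such that $s\circ w\in\FF$ for all $w\in\FF$.
\end{ass}

Examples are the classes of all measurable, continuous, $C^k$, real-analytic or Lipschitz functions, and the ReLU networks of unrestricted size.

\begin{ass}[Growth of the loss]\label{ass:loss}
The loss is not Lipschitz, and there is $C_\ell<\infty$ such that $\ell(z\pm1)\le C_\ell(1+\ell(z))$ for all $z\in\R$.
\end{ass}

This holds for $|z|^p$ with $p>1$, for expectile losses and for $e^z-z-1$. We can now state the main result.

\begin{theorem}[Exact condition for generalization]\label{thm:main}
Let the confounding be unrestricted, let Assumptions~\ref{ass:flex} and~\ref{ass:loss} hold, and let $\II$ be well-behaved. Then
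\[
\Delta=\begin{cases}
0&\text{if $\II$ preserves every tie $(w,\bar w)$ with $w\in\FF$,}\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The set $\II$ may be infinite, and no densities or minimax solutions are assumed to exist. For confounding-preserving interventions, the theorem and Lemma~\ref{lem}(b) show that generalization holds if and only if every test distribution of $(X,Y)$ is identifiable. In this setting, the sufficient condition of \cite[Proposition 4.1]{C} is thus also necessary.

The idea behind necessity is as follows. Scaling a tie by $t$ gives an equivalent model. A predictor that knows this model can remove one unit of the resulting discrepancy, at a cost that is bounded uniformly in $t$. Hence, if a fixed predictor has bounded excess risk, its largest risk over such models grows at most linearly in $t$. When a tie is broken, a loss that is not Lipschitz forces faster growth.

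\subsection{An explicit form of the condition}

Suppose that $X$ and $V$ take finitely many values and that $\FF$ contains all continuous functions. Join $x$ to $v$ whenever $\P_M(X=x,V=v)>0$. Ties assign one value to each connected component of this bipartite graph and are unconstrained elsewhere. The condition then says that the intervened $X$ stays in the component of $V$. For noise with full support, it takes the following form.

\begin{cor}[Group criterion]\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\FF$ be the class of continuous functions and let $\supp(V)=\R^d$. Fix $z_0\in\supp(g(A))$, and let $\Gamma$ be the closed additive subgroup of $\R^d$ generated by $\supp(g(A))-z_0$. Then generalization holds if and only if $X-V\in z_0+\Gamma$ almost surely under $\tM(i)$, for all $i\in\II$ and $\tM\in[M]$.
\end{cor}

For example, let $d=1$ and consider shifts $X:=g(A)+V+c$. If $g(A)$ takes the values $0$ and $1$, then Assumption~\ref{ass:id} fails. Nevertheless, generalization holds for every set of integer shifts, however large. Adding a single non-integer shift, however small, makes the gap infinite. If $g(A)$ also takes the value $\sqrt2$, then $\Gamma=\R$, and generalization holds for every well-behaved set.

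\subsection{The role of the loss and of the function class}

The exclusion of Lipschitz losses in Theorem~\ref{thm:main} is exact. Necessity fails for each of them, including the absolute, quantile and Huber losses.

\begin{prop}[Failure of necessity for Lipschitz losses]\label{prop:lip}
Let $\ell$ be a Lipschitz loss, let $\FF$ be the class of continuous functions on $\R^2$, and let the confounding be unrestricted. There are a model and a set of two confounding-preserving interventions such that a tie with $w\in\FF$ is broken and $\Delta=0$.
\end{prop}

\begin{rem}[Linear function classes]
Assumption~\ref{ass:flex} cannot be dropped either, as a Berkson-type error \cite{berkson} shows. Take the squared loss, $d=1$, affine $\FF$, $g=0$ and a standard Gaussian $V$. Let $\II$ consist of $X:=(V+I)/2$, with $I$ standard Gaussian. This breaks the tie $(w,w)$ for every non-constant $w\in\FF$. However, $\E[V\mid X]=X$ under the intervention, so that $\E[w(X)-w(V)\mid X]=0$. By Lemma~\ref{lem}(b), all equivalent models have the same best affine predictor, and $\Delta=0$.
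\end{rem}

\section{Interventions that are not well-behaved}\label{sec:beyond}

In this section, $\ell$ is the squared loss and the confounding is unrestricted. An example in \cite[Proposition 4.2]{C} shows that generalization can fail if $H$ enters the intervention directly. We show that this is the rule. Consider interventions
\begin{equation}\label{eq:hidden}
X:=\psi^i(A,g(A),V,H,I^i),\qquad\text{with $\psi^i$ continuous in the argument $H$,}
\end{equation}
and let $\Lambda^i(v,h)$ be the law of $\psi^i(A,g(A),v,h,I^i)$.

\begin{theorem}[Exact condition without well-behavedness]\label{thm:hered}
Let $\FF$ satisfy Assumption~\ref{ass:flex} and contain all bounded continuous functions. Assume that $\operatorname{Var}_M(Y\mid X,A)>0$ almost surely, and let $\II$ be any set of interventions of the form \eqref{eq:hidden}. Generalization holds for every non-empty subset of $\II$ if and only if
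\begin{enumerate}
\item[(i)] for each $i\in\II$ and almost every value $v$ of $V$, the law $\Lambda^i(v,h)$ does not depend on $h$, and
\item[(ii)] $\II$ preserves every tie with $w\in\FF$.
\end{enumerate}
\end{theorem}

In particular, a single intervention of this form admits generalization exactly when it is confounding-preserving in distribution and preserves the ties.

A set can admit generalization although some of its subsets do not. Unless $\mathrm{P}=\mathrm{NP}$, there is no efficiently checkable description of such sets. To make this precise, let $k(H)$ be the element of $\{0,\dots,m\}$ nearest to the first coordinate of $H$ (the smaller one if there are two). A \emph{finite intervention} is given by a rational stochastic matrix, and draws $X\in\{0,\dots,n\}$ from its row $k(H)$.

\begin{prop}[Hardness for general sets]\label{prop:hard}
Let $\FF$ be the class of continuous functions on $\R$. Let $X=A+V$ and $Y=U$, with $A,V,U$ independent standard Gaussian. Then $f$ is identifiable on $\R$, but it is coNP-hard to decide whether generalization holds for a given finite list of finite interventions.
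\end{prop}

\section{Approximate generalization}\label{sec:approx}

By Theorem~\ref{thm:main}, a positive but finite gap requires some quantitative restriction on the model. As in \cite{C}, we consider
\[
\FF_K=\{u\in C^1(\R^d):\|\nabla u(x)\|\le K\text{ for all }x\}.
\]
Let $\delta<\infty$ be the supremum of $\dist(x,\supp(X))$ over the supports of $X$ under all $\tM(i)$, $\tM\in[M]$, $i\in\II$. For the loss $\ell(z)=|z|^p$ with $p\ge1$, put
\[
\rho=\delta K,\qquad \sigma=\min_{c\in\R}\big(\E_M|U-c|^p\big)^{1/p}.
\]

\begin{theorem}[Sharp bounds under bounded derivatives]\label{thm:sharp}
Let $\FF=\FF_K$ and $\ell(z)=|z|^p$, and let Assumption~\ref{ass:id} hold.
\begin{enumerate}
\item[(a)] If all interventions are confounding-preserving, then $\Delta\le(\sigma+\rho)^p-(\sigma-\rho)_+^p$.
\item[(b)] If at least one is confounding-removing, then $\Delta\le(\sigma+\rho)^p-\sigma^p$.
\item[(c)] If all are confounding-removing and $p=2$, then $\Delta\le\rho^2$.
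\end{enumerate}
For all $\sigma,\delta,K>0$, each bound equals the supremum of $\Delta$ over the settings with these parameters, already for $d=1$ and finite $\II$.
\end{theorem}

For $p=2$ and $\rho\le\sigma$, the bound in (a) is $4\rho\sigma$. For small $\rho$, extrapolation can thus cost about twice as much as it can in the presence of a confounding-removing intervention.

The bounds in \cite[Propositions 4.5 and 4.6]{C}, listed in Table~\ref{tab}, are stated for specific predictors. In case (a), this is a minimax solution of the true model. Our proof, with $f$ in place of the midpoint and $2\rho$ in place of $\rho$, bounds the excess risk of that predictor by $4\rho^2+8\rho\sigma$, compared with $12\rho^2+32\rho\sigma$.

\section{Discussion and future work}

Under the assumptions of Theorem~\ref{thm:main}, whether generalization to confounding-preserving interventions is possible depends only on the interventions and on the training distribution of $(X,A)$. It depends neither on the response nor on the choice of loss. When it is impossible, no finite guarantee remains, and a restriction such as a bound on the derivatives is needed.

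Several questions are left open. For Lipschitz losses and for parametric classes, preservation of ties is sufficient but not necessary, and we do not know the exact condition. For interventions on $A$, we have retained the identifiability of $g$. Finally, all results concern the population level. The number of samples needed to learn a generalizing predictor should depend on identities that hold only approximately, which calls for a quantitative notion of ties.

\appendix
\section{Proofs}\label{app}

We use two standard facts to construct models. Every law on $\R^d$ is the image of the uniform law on $[0,1]^q$ under a Borel map. Every joint law of $(H,U)$ can be realized as $U=h_1(H,\varepsilon_Y)$ with uniform $\varepsilon_Y$, by taking conditional quantiles.

We also use the following observation. Under a confounding-removing intervention, $X$ is independent of $H$, and $\varepsilon_Y$ is independent of $(X,H)$. Hence $X$ is independent of $U$. If $\II$ contains such an intervention, conditioning on $X$ shows that
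\begin{equation}\label{eq:cr}
R^*_{\tM}=\min_{c\in\R}\E_{\tM}[\ell(U-c)]
\end{equation}
for every model $\tM$. The value is attained by adding a minimizing constant to the causal function. For the squared loss, this constant is zero.

\subsection{Proof of Lemma~\ref{lem}}

Both $g(A)$ and $\tilde g(A)$ are the mean of the conditional law of $X$ given $A$, so they agree almost surely. The vector $(A,X-\tilde g(A),Y-\tilde f(X))$ has the same law in both models. It equals $(A,V,U)$ under $\tM$. Under $M$, it equals $(A,V,\tilde U)$ with $\tilde U=U-w(X)$.

Under $M$, the variable $A$ is therefore independent of $(V,U)$ and also of $(V,\tilde U)$, and both $U$ and $\tilde U$ have mean zero. As $X$ is a function of $(A,V)$,
\[
w(X)=\E[U-\tilde U\mid A,V]=\E[U\mid V]-\E[\tilde U\mid V]=:\bar w(V).
\]
This proves (a). Part (b) follows by substituting (a) into $X=\varphi^i(A,g(A),V,I^i)$ and $Y=\tilde f(X)+U$. \qed

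\subsection{Proof of Proposition~\ref{prop:suff}}

If all interventions are confounding-preserving, Lemma~\ref{lem}(b) gives $R_{\tM}=R_M$ for all $\tM\in[M]$. Hence $\Delta=0$.

Now let $i_0\in\II$ be confounding-removing, and let $\tM\in[M]$ have the tie $(w,\bar w)$. Under both $M(i_0)$ and $\tM(i_0)$, the variable $\bar w(V)=w(X)$ is independent of $U$. The law of $(U,V)$ is not changed by the intervention, so Lemma~\ref{lem}(a) yields
\[
\E_M[U\tanh\bar w(V)]=0=\E_M[(U-\bar w(V))\tanh\bar w(V)].
\]
Subtracting gives $\bar w(V)=0$ almost surely. Thus $U$ has the same law under $\tM$ as under $M$. Since the tie is preserved, $\tilde f(X)=f(X)$ almost surely under every $\tM(i)$. Therefore $R_{\tM}(f+c^*)=\E_M[\ell(U-c^*)]$, which equals $R^*_{\tM}$ by \eqref{eq:cr}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

As $\FF$ is a vector space, the first case follows from Proposition~\ref{prop:suff}. For the second, suppose that $\Delta<\infty$. Then there are $f^*\in\FF$ and $C<\infty$ with
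\begin{equation}\label{eq:regret}
R_{\tM}(f^*)\le R_{\tM}(u)+C\qquad\text{for all }\tM\in[M],\ u\in\FF.
\end{equation}
We show that every tie with $w\in\FF$ is preserved.

\medskip\noindent\emph{Step 1: thresholding.} Let $\TT$ be the set of ties with $w\in\FF$ for which $w$ and $\bar w$ take values in $[0,1]$. For any tie with $w\in\FF$ and any $\tau\in\R$, define the discrepancy and its thresholded version by
\[
D=w(X)-\bar w(V),\qquad D^\tau=\one\{w(X)>\tau\}-\one\{\bar w(V)>\tau\}.
\]
The functions $s_n(z)=s(n(z-\tau)-\sqrt n)$ converge to $\one\{z>\tau\}$ for every $z$, and $(s_n\circ w,s_n\circ\bar w)\in\TT$. So $D^\tau$ is a pointwise limit of discrepancies of ties in $\TT$. If $D^\tau=0$ for all rational $\tau$, then $D=0$. It therefore suffices to show that the ties in $\TT$ are preserved.

\medskip\noindent\emph{Step 2: a family of equivalent models.} Choose $M^\circ\in[M]$ with the same $f$, $g$ and law of $(A,V,U)$ as $M$, but with $V$ a function of $H$ alone. Write $\P_i$ and $\E_i$ for probability and expectation under $M^\circ(i)$, and put $W=Y-f^*(X)$.

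For $(w,\bar w)\in\TT$ and $t\ge0$, let $m=\E[\bar w(V)]$. In $M^\circ$, replace
\[
f\ \text{ by }\ f+t(w-m)\qquad\text{and}\qquad U\ \text{ by }\ U-t(\bar w(V)-m).
\]
The new noise is a centered function of $(H,\varepsilon_Y)$. It differs from $U$ by a bounded amount, so it has finite expected loss by convexity and Assumption~\ref{ass:loss}. We thus obtain a model in $\MM$.

Interventions involve neither $f$ nor $h_1$. With or without an intervention, the new model therefore has the same $X$ as $M^\circ$, and its response is $Y+tD$. Since $D=0$ in training, it belongs to $[M]$. Applying \eqref{eq:regret} to this model with $u=f^*+2w-1$ gives
\begin{equation}\label{eq:compete}
\sup_i\E_i[\ell(W+tD)]\le\sup_i\E_i[\ell(W+tD-2w(X)+1)]+C.
\end{equation}

\medskip\noindent\emph{Step 3: the risk grows at most linearly.} Define
\[
J(t)=\sup_{(w,\bar w)\in\TT}\ \sup_{i\in\II}\E_i[\ell(W+tD)],\qquad t\ge0.
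\]
By \eqref{eq:regret} for $M^\circ$ and $u=f$, we have $J(0)<\infty$. By Assumption~\ref{ass:loss},
\[
C':=\sup_i\E_i[\ell(W-1)+\ell(W+1)]<\infty.
\]
Step 1 and Fatou's lemma show that, for every tie in $\TT$ and all $i$, $\tau$ and $t\ge0$,
\begin{equation}\label{eq:fatou}
\E_i[\ell(W+tD^\tau)]\le J(t).
\end{equation}

Fix $t\ge1$ and a tie in $\TT$, and put $S^\tau=2\cdot\one\{w(X)>\tau\}-1$. Since $z=\int_0^1\one\{z>\tau\}\,d\tau$ for $z\in[0,1]$,
\[
W+tD-2w(X)+1=\int_0^1(W+tD^\tau-S^\tau)\,d\tau.
\]
If $D^\tau\ne0$, then $S^\tau=D^\tau$ and the integrand is $W+(t-1)D^\tau$. If $D^\tau=0$, the integrand is $W-1$ or $W+1$. In both cases,
\[
\ell(W+tD^\tau-S^\tau)\le\ell(W+(t-1)D^\tau)+\ell(W-1)+\ell(W+1).
\]
By Jensen's inequality, Tonelli's theorem and \eqref{eq:fatou}, the right-hand side of \eqref{eq:compete} is at most $J(t-1)+C'+C$. Taking the supremum over $\TT$ gives $J(t)\le J(t-1)+C'+C$, and hence
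\begin{equation}\label{eq:linear}
J(n)\le J(0)+n(C+C')\qquad\text{for all }n\in\mathbb N.
\end{equation}

\medskip\noindent\emph{Step 4: ties hold under $M^\circ(i)$.} The loss is convex and not Lipschitz, so there is $e\in\{-1,1\}$ with $\ell(ez)/z\to\infty$ as $z\to\infty$. Suppose that $\P_i(D\ne0)>0$ for some tie in $\TT$ and some $i$. After passing to $(1-w,1-\bar w)$ if necessary, we have $\P_i(eD>0)>0$. Then $\P_i(D^\tau=e)>0$ for some rational $\tau$. By \eqref{eq:fatou} and Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{J(n)}n\ge\E_i\Big[\liminf_{n\to\infty}\frac{\ell(W+nD^\tau)}n\Big]=\infty.
\]
This contradicts \eqref{eq:linear}. Hence $D=0$ almost surely under every $M^\circ(i)$.

\medskip\noindent\emph{Step 5: ties hold under every $\tM(i)$.} If all interventions are confounding-preserving, the law of $(X,V)$ under $\tM(i)$ is the same for all $\tM\in[M]$ by Lemma~\ref{lem}(b), and we are done.

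Otherwise, let $i_0$ be confounding-removing and let $(w,\bar w)\in\TT$. Under $M^\circ(i_0)$, the variables $X$ and $V$ are independent, and $w(X)=\bar w(V)$. So $\bar w(V)$ almost surely equals a constant $m$, and $w(X)=m$ in training. Take any $\tM\in[M]$ and add $t(w-m)$ to its causal function. The resulting model belongs to $[M]$, and its optimal risk is at most $\E_{\tM}[\ell(U)]$. By \eqref{eq:regret},
\[
\E_{\tM(i)}\big[\ell\big(Y-f^*(X)+t(w(X)-m)\big)\big]\le\E_{\tM}[\ell(U)]+C
\]
for all $t$ and $i$. Letting $t\to\infty$, Fatou's lemma gives $w(X)=m=\bar w(V)$ almost surely under $\tM(i)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $(w,\bar w)$ be a tie with continuous $w$, and let $A'$ be an independent copy of $A$. Then $w(g(A)+V)=w(g(A')+V)$ almost surely. By continuity,
\begin{equation}\label{eq:period}
w(z+v)=w(z'+v)\qquad\text{for all }z,z'\in\supp(g(A)),\ v\in\supp(V),
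\end{equation}
and $\bar w(V)=w(z_0+V)$ almost surely. The periods of $w$ form a closed group, which contains $\Gamma$ because $\supp(V)=\R^d$. So the tie is preserved if $X-V\in z_0+\Gamma$.

Conversely, $w_y(x)=\dist(x-y,\Gamma)$ and $\bar w_y(v)=w_y(z_0+v)$ form a tie for every $y$. If these ties are preserved, then almost surely $w_y(X)=w_y(z_0+V)$ for all $y\in\mathbb Q^d$, and by continuity for all $y\in\R^d$. The choice $y=z_0+V$ gives $X-V-z_0\in\Gamma$. The claim now follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:lip}}

Let $A$, $V_1$ and $V_2$ be independent, with $A$ and $V_1$ standard Gaussian and $V_2$ uniform on $\{-1,1\}$. Put $X=(A+V_1,V_2)$, $f=0$ and $U=V_1$. By \eqref{eq:period}, for every tie with continuous $w$ we have $\bar w(V)=w(x_1,V_2)$ for all $x_1$, almost surely.

Let $L$ be the Lipschitz constant of $\ell$. The right derivative $\ell'$ is bounded, non-decreasing and not constant. Fix a strictly increasing $\pi:\R\to[1/4,3/4]$. Let $a$ minimize $\E[\pi(U)\ell(U-\cdot)]$, and let $b$ minimize $\E[(1-\pi(U))\ell(U-\cdot)]$. These functions are differentiable because $U$ has a density, so
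\[
\E[\pi(U)\ell'(U-a)]=0=\E[(1-\pi(U))\ell'(U-b)].
\]
If $a=b$, then $\pi(U)$ and $\ell'(U-a)$ would be uncorrelated, whereas monotonicity makes their covariance positive. Hence $a\ne b$.

We claim that $\ell'(U-a)$ is not a linear combination of $\ell'(U-b)$ and
\[
\ell(U-a)-\ell(U-b)=\int_a^b\ell'(U-z)\,dz.
\]
Otherwise, $\ell'*\nu=0$ almost everywhere, for a compactly supported signed measure $\nu$ with an atom at $a$. Differentiating gives $\ell''*\nu=0$, where $\ell''$ is a finite, non-zero, positive measure. The Fourier transform of $\ell''$ does not vanish near zero, so that of $\nu$ does. The latter is entire, which gives the contradiction $\nu=0$.

Project $\ell'(U-a)$ in $L^2$ onto the span of the other two variables, and let $\lambda(U)$ be a small positive multiple of the residual. All three functions are bounded, so we can achieve $|\lambda|\le1/4$. Moreover,
\[
\E[\lambda(U)\ell'(U-b)]=\E[\lambda(U)\{\ell(U-a)-\ell(U-b)\}]=0,\qquad 2c:=\E[\lambda(U)\ell'(U-a)]>0.
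\]

Define two interventions, indexed by $\pm$, as follows. With probability $\theta=c/(c+L)$, set $X:=(0,1)$. Otherwise, set $X:=(B,V_2)$, where $B\in\{0,1\}$ satisfies
\[
\P(B=0\mid V)=\pi(V_1)\pm\lambda(V_1)\one\{V_2=1\}.
\]
Both interventions are confounding-preserving, and both break the tie $X_2=V_2$.

By Lemma~\ref{lem}(b), an equivalent model with tie $(w,\bar w)$ has worst-case risk $\theta r_w(u)+(1-\theta)\max\{r_+(u),r_-(u)\}$, where
\[
r_w(u)=\E[\ell(U+w(0,1)-w(0,V_2)-u(0,1))],\qquad r_\pm(u)=\E_\pm[\ell(U-u(B,V_2))].
\]
The $r_\pm$ are convex differentiable functions of the four values of $u$ on $\{0,1\}\times\{-1,1\}$. Put $f^*(x)=a+(b-a)x_1$. By the choice of $a$, $b$ and $\lambda$, we have $r_+(f^*)=r_-(f^*)$. At $f^*$, the partial derivative of $r_\pm$ in $u(0,1)$ is $\mp c$, and the other three vanish. Therefore
\[
\max_\pm r_\pm(u)\ge r_+(f^*)+c\,|u(0,1)-a|,\qquad r_w(u)\ge r_w(f^*)-L\,|u(0,1)-a|.
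\]
Since $(1-\theta)c=\theta L$, the function $f^*$ is minimax in every equivalent model. \qed

\subsection{Proof of Theorem~\ref{thm:hered}}

The pair $(A,I^i)$ is independent of $(U,V,H)$. Under (i), in every equivalent model, $i$ therefore induces the same law of $(X,U,V)$ as the confounding-preserving intervention $X:=\psi^i(A,g(A),V,0,I^i)$. Given (i), Theorem~\ref{thm:main} thus shows that generalization to all subsets is equivalent to (ii). It remains to prove that generalization to $\{i\}$ implies (i) for this $i$.

Let $e_0,e_1:\R^d\to\R^q$ be Borel injections with disjoint ranges. Let $\kappa=\kappa(U,V)$ satisfy $|\kappa|\le1/2$ and $\E[\kappa\mid V]=0$. Draw $B\in\{0,1\}$ with $\P(B=1\mid U,V)=1/2+\kappa$, and take $H=e_B(V)$ as the hidden variable. Borel injections have Borel ranges and inverses, so $V$ is a Borel function of $H$. We thus obtain a model $M_\kappa\in[M]$ with causal function $f$.

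The law of $(V,B)$ does not depend on $\kappa$, and hence neither does the law $\mu$ of $X$ under $M_\kappa(i)$. Let $m_\kappa(x)=\E_{M_\kappa(i)}[U\mid X=x]$. Bounded continuous functions are dense in $L^2(\mu)$, so the excess risk of $u$ in $M_\kappa$ is $\|u-f-m_\kappa\|^2_{L^2(\mu)}$. By the triangle inequality, generalization to $\{i\}$ implies $m_\kappa=m_0$ in $L^2(\mu)$.

Let $b$ be bounded and continuous, and let $b_j(v)$ be its integral under $\Lambda^i(v,e_j(v))$. Then
\[
0=\E_{M_\kappa(i)}[Ub(X)]-\E_{M_0(i)}[Ub(X)]=\E[\kappa U\{b_1(V)-b_0(V)\}].
\]
The choice $\kappa=\frac14\sign(b_1(V)-b_0(V))\,(\tanh U-\E[\tanh U\mid V])$ gives
\[
\E\big[|b_1(V)-b_0(V)|\operatorname{Cov}(U,\tanh U\mid V)\big]=0.
\]
The conditional covariance is positive, since $\operatorname{Var}(U\mid V)=\operatorname{Var}(Y\mid X,A)>0$. Hence $b_1(V)=b_0(V)$ almost surely.

For distinct $h,h'\in\mathbb Q^q$, apply this to a sequence of injections whose ranges lie in balls shrinking to $h$ and $h'$. By continuity of $\psi^i$ and dominated convergence, $b$ has almost surely the same integral under $\Lambda^i(V,h)$ and $\Lambda^i(V,h')$. Outside a single null set, this holds for all rational pairs and for a countable measure-determining family of functions $b$. Continuity extends it to all $h,h'\in\R^q$, which is (i). \qed

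\subsection{Proof of Proposition~\ref{prop:hard}}

By Lemma~\ref{lem} and \eqref{eq:period}, every equivalent model has causal function $0$ and standard Gaussian $U$.

Given finitely many matrices $B^i\in\{0,\pm1\}^{m\times n}$, put $\eta=(n+1)^{-2}$ and define stochastic matrices $P^i$ as follows. Row $0$ is uniform, and for $k,x\ge1$,
\[
P^i_{kx}=\frac1{n+1}+\eta B^i_{kx},\qquad P^i_{k0}=\frac1{n+1}-\eta\sum_{x\ge1}B^i_{kx}.
\]
All entries are at least $\eta$. Identify a predictor with the vector $u=(u(0),\dots,u(n))$. In every equivalent model,
\[
R_{\tM}(u)=1+\max_i\big\{\E_{\tM(i)}[u(X)^2]-2\,\E_{\tM(i)}[Uu(X)]\big\},
\]
which is continuous in $u$. In a model with constant $H$, this is at least $1+\eta\|u\|^2$, with equality at $u=0$. So predictors whose excess risk tends to zero must tend to $0$. Hence $\Delta=0$ if and only if $u=0$ is minimax in every equivalent model. By scaling $u$ down, we see that this fails exactly when $\E_{\tM(i)}[Uu(X)]>0$ for all $i$, for some $\tM$ and $u$.

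For $k,x\ge1$, put $z_k=\E_{\tM}[U\one\{k(H)=k\}]$ and $y_x=u(x)-u(0)$. Since $U$ is centered,
\[
\E_{\tM(i)}[Uu(X)]=\eta\,z^\top B^iy.
\]
Every direction $z\in\R^m$ occurs in some equivalent model. Indeed, take $V=\varepsilon_X$ and $\P(k(H)=k\mid U)=(m+1)^{-1}+tz_k\sign(U)$, with $z_0=-\sum_{k\ge1}z_k$ and small $t>0$. Thus generalization fails if and only if the system
\begin{equation}\label{eq:bilinear}
z^\top B^iy>0\qquad\text{for all }i
\end{equation}
has a solution.

Now take a 3-SAT formula in the variables $1,\dots,n-1$. Number the occurrences of literals by $k=1,\dots,m$, and let occurrence $k$ have variable $j(k)$ and sign $e_k\in\{\pm1\}$. Consider the following system of the form \eqref{eq:bilinear}:
\[
z_ky_{j(k)}>0\quad\text{for each }k,\qquad\quad \sum_{k\in c}e_kz_ky_n>0\quad\text{for each clause }c.
\]
In a solution, we may assume $y_n>0$ after changing all signs. Each clause then contains some $k$ with $e_kz_k>0$, and hence $e_ky_{j(k)}>0$. So the signs of $y$ satisfy the formula. Conversely, encode a satisfying assignment by $y_j=\pm1$ and put $y_n=1$. Taking $z_k=3y_{j(k)}$ for true literals and $z_k=y_{j(k)}$ for false ones gives a solution. Generalization therefore holds if and only if the formula is unsatisfiable. \qed

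\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Upper bounds.} With $z$ ranging over $\supp(X)$, let
\[
f^+(x)=\inf_z\{f(z)+K\|x-z\|\},\qquad f^-(x)=\sup_z\{f(z)-K\|x-z\|\},
\]
and put $f_0=(f^++f^-)/2$. By Assumption~\ref{ass:id}, the causal function $\tilde f$ of every equivalent model lies between $f^-$ and $f^+$. Since $f^+(x)-f^-(x)\le2K\dist(x,\supp(X))$, we have $|\tilde f-f_0|\le\rho$ on all test supports. The function $f_0$ is $K$-Lipschitz. By mollification, $f_0+c$ is a uniform limit of elements of $\FF_K$ for every constant $c$. Assumption~\ref{ass:id} also gives $\bar w=0$ in Lemma~\ref{lem}, so $\sigma$ is the same in all equivalent models.

In cases (b) and (c), we have $R^*_{\tM}=\sigma^p$ by \eqref{eq:cr}. If $c^*$ attains $\sigma$, Minkowski's inequality gives $R_{\tM}(f_0+c^*)\le(\sigma+\rho)^p$. In case (c), independence of $X$ and $U$ gives $R_{\tM}(f_0)\le\sigma^2+\rho^2$. Uniform approximation proves both bounds.

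In case (a), define
\[
N(u)=\sup_i\big(\E_{M(i)}|U+f_0(X)-u(X)|^p\big)^{1/p},\qquad v=\inf_{u\in\FF_K}N(u)\le\sigma.
\]
By Lemma~\ref{lem}(b) and Minkowski's inequality, $N(u)-\rho\le R_{\tM}(u)^{1/p}\le N(u)+\rho$ for all $u$ and all $\tM\in[M]$. Taking approximate minimizers of $N$ gives $\Delta\le(v+\rho)^p-(v-\rho)_+^p$. This expression is non-decreasing in $v$, because $z\mapsto z_+^p$ is convex. This proves (a).

\medskip\noindent\emph{Construction for the lower bounds.} Fix $n\ge3$ and $r\in(\rho/3,\rho)$, and put $r'=\min\{r,\sigma\}$. For each ordered pair $j\ne k$ in $\{1,\dots,n\}$, take an open interval $G_{jk}\subset\R$ of length $3\delta$, with trisection points $b_{jk}<a_{jk}$. Let these intervals be more than $4+(3\rho+2\sigma)/K$ apart, and let $S$ be the complement of their union.

Let $V$ be uniform on $\{-1,1\}$, let $U=\sigma V$, and let $X=A+V$, where $A$ has support $\{a:[a-1,a+1]\subset S\}$. Then $\supp(X)=S$, and $\min_c\E|U-c|^p=\sigma^p$. Assumption~\ref{ass:id} holds even with unrestricted confounding. Indeed, the tie of an equivalent model satisfies $w(a\pm1)=\bar w(\pm1)$ on $\supp(A)$. This set contains two points at distance $2$, so $\bar w(1)=\bar w(-1)$. As $\bar w(V)$ is centered, $w=0$ on $S$.

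Two values whose difference quotient is smaller than $K$ in absolute value can be joined by a $C^1$ function with $|u'|\le K$ and zero slope at both ends. We can therefore choose $f\in\FF_K$ with value $0$ at the left end of each $G_{jk}$, value $r$ at the right end, and zero slope at both. For the same reason, for each $m\in\{1,\dots,n\}$ there are $f_m,u_m\in\FF_K$, with $f_m=f$ on $S$, that take the following values.
\[
\begin{array}{l|cc|cc}
 & f_m(b_{jk}) & f_m(a_{jk}) & u_m(b_{jk}) & u_m(a_{jk})\\ \hline
j=m & r & 2r & r+\sigma & 2r+\sigma\\
k=m & -r & 0 & -r-\sigma & -\sigma\\
\text{otherwise} & r' & r-r' & 0 & r
\end{array}
\]
Each prescribed increment over a length $\delta$ is at most $r<\rho$ in absolute value. Replacing $f$ by $f_m$ gives a model $M_m\in[M]$.

For $j\in\{1,\dots,n\}$, intervention $j$ draws $k\ne j$ uniformly. It sets $X:=a_{jk}$ if $V=1$, and $X:=b_{kj}$ if $V=-1$. These interventions are confounding-preserving, and all test points are at distance $\delta$ from $S$.

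\medskip\noindent\emph{Sharpness of (a).} Consider $u_m$ in the model $M_m$. Under intervention $m$, its residual is zero. Under intervention $j\ne m$, its absolute residual is $\sigma-r'$ if $k\ne m$, and $2\sigma$ if $k=m$. Hence
\begin{equation}\label{eq:oracle}
R^*_{M_m}\le(\sigma-r)_+^p+\frac{(2\sigma)^p}{n-1}.
\end{equation}
Now let $u\in\FF_K$ be arbitrary. Bound $R_{M_m}(u)$ from below by the risk under intervention $m$, and average over $m$. This gives
\begin{align}
\max_mR_{M_m}(u)&\ge\frac1{n(n-1)}\sum_{j\ne k}\frac{|2r+\sigma-u(a_{jk})|^p+|r+\sigma+u(b_{jk})|^p}2\notag\\
&\ge\Big(\sigma+\frac{3r-\rho}2\Big)^p,\label{eq:any}
\end{align}
by convexity and because $u(a_{jk})-u(b_{jk})\le\rho$. The gap is at least the difference between the bounds in \eqref{eq:any} and \eqref{eq:oracle}. As $r\uparrow\rho$ and $n\to\infty$, this difference tends to $(\sigma+\rho)^p-(\sigma-\rho)_+^p$.

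\medskip\noindent\emph{Sharpness of (b) and (c).} For (b), add the intervention that sets $X$ to a fixed point of $S$. Then $R^*_{M_m}=\sigma^p$ by \eqref{eq:cr}, while \eqref{eq:any} remains valid. For (c), use only the intervention $X:=b_{12}$. Since $f_1(b_{12})=r$ and $f_2(b_{12})=-r$, we have $\Delta\ge r^2$. In both cases, letting $r\uparrow\rho$ completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{berkson} J.~Berkson. Are there two regressions? \emph{Journal of the American Statistical Association}, 45:164--180, 1950.

\bibitem{C} R.~Christiansen, N.~Pfister, M.~E.~Jakobsen, N.~Gnecco and J.~Peters. A causal framework for distribution generalization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 44, 2022. Numbering refers to arXiv:2006.07433.

\bibitem{df} X.~D'Haultf{\oe}uille and P.~F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83:1199--1210, 2015.

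\bibitem{fhmv} J.-P.~Florens, J.~J.~Heckman, C.~Meghir and E.~Vytlacil. Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. \emph{Econometrica}, 76:1191--1206, 2008.

\bibitem{gk} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2:149--162, 1973.

\bibitem{bcf} N.~Gnecco, J.~Peters, S.~Engelke and N.~Pfister. Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805, 2023.

\bibitem{gu} Y.~Gu, C.~Fang, Y.~Xu, Z.~Guo and J.~Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

\bibitem{invdiv} A.~Holovchak, S.~Saengkyongam, N.~Meinshausen, X.~Shen and N.~Gnecco. Invariant distributional prediction: A generative approach under exogenous shifts. arXiv:2612.22164, 2026.

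\bibitem{kostin} J.~Kostin, N.~Gnecco and F.~Yang. Achievable distributional robustness when the robust risk is only partially identified. \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2502.02710.

\bibitem{games} L.~K\"uhne, F.~Schur and J.~Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{npv} W.~K.~Newey, J.~L.~Powell and F.~Vella. Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica}, 67:565--603, 1999.

\bibitem{pb} N.~Pfister and P.~B\"uhlmann. Extrapolation-aware nonparametric statistical inference. arXiv:2402.09758, 2024.

\bibitem{rojas} M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner and J.~Peters. Invariant models for causal transfer learning. \emph{Journal of Machine Learning Research}, 19(36):1--34, 2018.

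\bibitem{anchor} D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann and J.~Peters. Anchor regression: Heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society, Series B}, 83:215--246, 2021.

\bibitem{hsicx} S.~Saengkyongam, L.~Henckel, N.~Pfister and J.~Peters. Exploiting independent instruments: Identification and distribution generalization. \emph{International Conference on Machine Learning}, 2022.

\bibitem{rep4ex} S.~Saengkyongam, E.~Rosenfeld, P.~Ravikumar, N.~Pfister and J.~Peters. Identifying representations for intervention extrapolation. arXiv:2310.04295, 2023.

\end{thebibliography}
\end{document}
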